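# $\mathbb{R}^{k+o(k)}$ is Large Enough for Top-$k$ Retrieval with Curved Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimal Embeddable Dimension (MED) is the least dimension in which $m$ objects can be placed so that every set of at most $k$ of them is retrieved exactly. Wang et al. (2026) showed that about $2k$ dimensions suffice for inner product, cosine and Euclidean scores, and that $2k$ is optimal for the inner product. We determine how far a change of score can lower this bound. For every $\ell_p$ distance with $1<p<\infty$ and $p\ne2$, dimension $k+\sqrt{2k}+4$ suffices for all $m$. For $2<p<3$, dimension $k+1$ suffices. The first bound is part of a dichotomy: every nontrivial analytic coordinatewise score either attains it, or is an inner product up to reparametrization and bias terms and needs $2k-1$ dimensions. These bounds are asymptotically optimal, since every score definable in an o-minimal structure needs $k$ dimensions for large $m$. Independence of $m$ can also fail: top-$2$ retrieval with Manhattan distance has MED $(1+o(1))\log_2\log_2m$.

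## 1 Introduction

An embedding-based retriever keeps one vector $x_i\in\mathbb R^d$ per object, maps a query to a vector $w\in\mathbb R^d$, and ranks the objects by a score $s(x_i,w)$. Weller et al. (2026) asked whether $d$ limits the answer sets that such a system can return. Wang et al. (2026) formalized the question as the Minimal Embeddable Dimension, a function of the corpus size $m$, the answer size $k$, and the score. Using cyclic polytopes, they proved upper bounds of $2k$ for inner product and Euclidean distance and $2k+1$ for cosine similarity.

For these three scores, Radon's theorem leaves room for at most an additive constant of improvement. The score is therefore the only thing left to vary.

> **Question.** Is the factor $2$ in $2k$ a property of top-$k$ retrieval, or of the inner product? How small can MED be for a fixed scoring function, and which functions attain the minimum?

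A parameter count suggests that the factor is unavoidable. Along the moment curve, a query crosses its threshold twice for each answer, and it seems to need one coordinate per crossing. We show that under most coordinatewise scores one coordinate can control both crossings. There are three main findings.

**Curved scores need only $k+O(\sqrt k)$ dimensions.** Consider a score $-\sum_a c(x_a,w_a)$. If $\partial_x\partial_w\log|c_{xw}|$ is nonzero at a single point, then MED is at most $k+\sqrt{2k}+4$ for every $m$ (Theorem 3.4). This covers $\ell_p$ for $1<p<\infty$, $p\neq2$, and the $\chi^2$ and Jensen–Shannon divergences. Among analytic coordinatewise scores, the only exceptions are reparametrized inner products with bias terms (Theorem 3.5).

**The optimal leading constant is $1$.** Every *tame* score needs $k$ dimensions once $m$ is large (Theorem 2.5). This class includes all $\ell_p$ distances and fixed neural scoring networks with the usual activations. A second construction comes within one dimension of the bound for $2<p<3$, and meets it for $0<p<1$ (Theorem 4.2).

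**Manhattan distance has no bound independent of $m$.** For fixed $k\ge2$, its MED is $\Theta(\log\log m)$, and we find the leading constant for $k=2$ (Theorem 4.3).

All of these statements concern exact retrieval. Our witnesses use widely separated scales and have very small margins, so they give no improvement for robust MED. They locate the limit of exact capacity and identify which scores reach it.

## 2 Minimal Embeddable Dimension for General Scores

A score consists of one function $s(x,w)$ in each dimension $d$. It is convenient to work with the cost $f_w(x)=-s(x,w)$. We write $[m]=\{1,\dots,m\}$, and $x_{i,a}$ is coordinate $a$ of object $i$.

### 2.1 $k$-shattering

The following definition is equivalent to that of Wang et al. (2026).

**Definition 2.1 (MED).** A query $w$ *retrieves* $S\subseteq[m]$ from $x_1,\dots,x_m$ if $f_w(x_i)<f_w(x_j)$ for all $i\in S$ and $j\notin S$. The configuration is *$k$-shattered* if every $S$ with $1\le|S|\le k$ is retrieved by some query. The least dimension containing a $k$-shattered configuration of $m$ objects is $\mathrm{MED}(m,k;s)$.

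Deleting objects preserves $k$-shattering. In constructions, we only need to treat answer sets of size exactly $k$.

**Lemma 2.2 (Padding).** If every $k$-subset of $x_1,\dots,x_{m+k}$ can be retrieved, then $x_1,\dots,x_m$ is $k$-shattered.

*Proof.* Extend $S\subseteq[m]$ to size $k$ using the last $k$ objects, and use the query of the extended set. ∎

### 2.2 Flat and curved scores

For open intervals $I,J$ and a function $c:I\times J\to\mathbb R$, the *coordinatewise score* $s_c$ has cost
$$f_w(x)=\sum_{a=1}^d c(x_a,w_a),\qquad x\in I^d,\ w\in J^d .$$
For $0<p<\infty$, ranking by $\ell_p$ distance is the case $c(x,w)=|x-w|^p$. Subscripts on $c$ denote partial derivatives.

**Definition 2.3.** The function $c$, and the score $s_c$, are called

- *flat* if $c(x,w)=A(x)B(w)+C(x)+D(w)$ for some functions $A,B,C,D$;
- *curved* if $c$ is $C^\infty$ near some point at which $c_{xw}\ne0$ and $\partial_x\partial_w\log|c_{xw}|\ne0$.

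The inner product and squared Euclidean distance are flat. So is every coordinatewise Bregman divergence $\phi(x)-\phi(w)-\phi'(w)(x-w)$, including the Kullback–Leibler divergence. The following scores are curved. The first row is evaluated at $x>w$, and the other two are defined on positive vectors.

| Score | $c(x,w)$ | $\partial_x\partial_w\log\lvert c_{xw}\rvert$ |
|---|---|---|
| $\ell_p$, $p\notin\{1,2,\infty\}$ | $\lvert x-w\rvert^p$ | $(p-2)/(x-w)^2$ |
| $\chi^2$ | $(x-w)^2/(x+w)$ | $3/(x+w)^2$ |
| Jensen–Shannon | $x\log x+w\log w-(x+w)\log\frac{x+w}2$ | $1/(x+w)^2$ |

The Radon argument of Wang et al. extends directly to flat scores.

**Proposition 2.4.** If $c$ is flat and $m\ge2k+1$, then $\mathrm{MED}(m,k;s_c)\ge2k-1$.

*Proof.* Every cost $f_w$ is an affine function of the lifted vector
$$\Big(A(x_1),\dots,A(x_d),\ \sum_aC(x_a)\Big)\in\mathbb R^{d+1}.$$
Suppose $d\le2k-2$, and take $d+3\le2k+1$ objects. Radon's theorem splits them into two nonempty parts whose lifted convex hulls meet. The smaller part has at most $k$ elements, and no query retrieves it. ∎

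For Euclidean distance, a classical construction attains this bound. Take $m+1$ points on the curve $(\cos\theta,\sin\theta,\dots,\cos k\theta,\sin k\theta)$, which lies on a sphere in $\mathbb R^{2k}$. For $|S|\le k$, the function $\prod_{i\in S}(1-\cos(\theta-\theta_i))$ is affine in these coordinates, so a spherical cap cuts out exactly $S$. Stereographic projection from the last point turns the caps for $S\subseteq[m]$ into balls in $\mathbb R^{2k-1}$.

### 2.3 A general lower bound

Call a score *tame* if, in each dimension, it is definable in an o-minimal expansion of the real field (van den Dries, 1998). By Wilkie (1996), this includes every finite formula built from arithmetic, comparisons, $\exp$ and $\log$. In particular it includes all $\ell_p$ distances, the scores in the table above, and fixed networks with ReLU, sigmoid or softmax units.

We use only the following consequence of tameness.

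**Pattern bound.** For a tame score and a fixed $d$, there is a constant $C$ with this property: for any $n$ ordered pairs $(y_i,z_i)$ of object vectors, the vector $\big(\mathbf 1[f_w(z_i)<f_w(y_i)]\big)_{i\le n}$ takes at most $Cn^d$ values as $w$ varies.

Indeed, $n$ fibers of a fixed closed definable family cut $\mathbb R^d$ into $O(n^d)$ cells (Basu, 2010, Theorem 2.1). The same holds for finitely many such families (ibid., Lemma 3.1), and every definable set is a Boolean combination of closed definable sets.

**Theorem 2.5.** For every tame score $s$ and every $k$, we have $\mathrm{MED}(m,k;s)\ge k$ for all sufficiently large $m$.

*Proof.* Suppose that dimension $d$ contains arbitrarily large $k$-shattered configurations. It suffices to show $d\ge k$.

The *word* of $w$ on a sequence $y_1,\dots,y_n$ has $i$-th letter $\downarrow$ if $f_w(y_{i+1})<f_w(y_i)$, and $\uparrow$ otherwise. Choose $h$ with $2^h>Ch^d$, and put $r=3h$. Call an $r$-term sequence a *zigzag* if some query has the alternating word $\downarrow\uparrow\downarrow\uparrow\cdots$ on it.

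First, the $r$-term subsequences of a sequence $z_1,\dots,z_{6h}$ cannot all be zigzags. Suppose they were, and fix $\beta\in\{\downarrow,\uparrow\}^h$. For $j=1,\dots,h$ in turn, select $z_{3j-1},z_{3j}$. Precede them by $z_{3j-2}$ when necessary, so that $z_{3j-1}$ has odd position in the selection exactly when $\beta_j={\downarrow}$. Complete the selection to $r$ terms using $z_{3h+1},z_{3h+2},\dots$. A query witnessing this zigzag has pattern $\beta$ on the $h$ fixed pairs $(z_{3j-1},z_{3j})$. Thus all $2^h$ patterns occur, contradicting the choice of $h$.

By Ramsey's theorem for $r$-subsets, for every $n\ge 6h$ there is therefore a $k$-shattered sequence $y_1,\dots,y_n$ with no zigzag subsequence. Call $i$ a *valley* of a word if letters $i-1$ and $i$ are $\downarrow$ and $\uparrow$. Every word on this sequence has fewer than $r$ valleys. Otherwise the endpoints of its maximal runs of equal letters would contain a zigzag.

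Let $S$ consist of $k$ even indices smaller than $n$. Every element of $S$ is a valley of any query that retrieves $S$. There are at most $Cn^d$ words, and each has at most $2^r$ subsets of valleys. Hence
$$\binom{\lfloor (n-1)/2\rfloor}{k}\le 2^rCn^d .$$
Letting $n\to\infty$ gives $k\le d$. ∎

## 3 Exact MED: a Construction for Curved Scores

We first find polynomials that select $k$ objects using only $k$ parameters. Each parameter enters through one linear and one quadratic term. We then show that curvature supplies the quadratic terms, at a cost of $O(\sqrt k)$ further coordinates.

### 3.1 One parameter per answer

**Lemma 3.1 (Separated-scale query construction).** Let $2\le E_1<\dots<E_k$ be even integers. Put $t_1=8k$ and $t_{i+1}=t_i^{E_k}$. For $S=\{i_1<\dots<i_k\}$, let $v_a=1/t_{i_a}$ and
$$F_S(t)=\sum_{a=1}^k\big(v_a^2\,t^{E_a}-2v_a\,t^{E_a-1}\big).$$
Then $F_S(t_i)\le-\frac12$ for $i\in S$, and $F_S(t_i)\ge-\frac14$ for $i\notin S$.

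*Proof.* Write $\tau_a=t_{i_a}$ and $t=t_i$. The $a$-th summand is $T_a=v_at^{E_a-1}(t/\tau_a-2)$. There are three cases.

- If $t<\tau_a$, then $\tau_a\ge t^{E_k}$, so $-\frac1{4k}\le-\frac2t\le T_a<0$.
- If $t=\tau_a$, then $T_a=-t^{E_a-2}$.
- If $t>\tau_a$, then $t\ge2\tau_a$, so $0\le T_a\le t^{E_a}/(8k)^2$.

For $i\notin S$, every summand is at least $-1/(4k)$, which proves the second claim. Now let $t=\tau_b$. The summands with $a>b$ are negative, and those with $a<b$ have $E_a\le E_b-2$. Therefore
$$F_S(t)\le-t^{E_b-2}\Big(1-\frac{k}{(8k)^2}\Big)\le-\frac12 .\qquad∎$$

Informally, summand $a$ is negligible before $\tau_a$, dominant and negative at $\tau_a$, and positive afterwards. Both threshold crossings move with the single parameter $v_a$.

### 3.2 A local normal form

**Lemma 3.2.** Let $c$ be $C^\infty$ near $(x^*,w^*)$, with $c_{xw}(x^*,w^*)\ne0$. There are smooth local parametrizations $X(\xi)$ and $W(u)$, with $X(0)=x^*$ and $W(0)=w^*$, such that
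$$c(X(\xi),W(u))=c(X(\xi),w^*)+c(x^*,W(u))-c(x^*,w^*)+H(\xi,u),$$
where
$$H(\xi,u)=\xi u+\xi^2u^2R(\xi,u)\tag{1}$$
and $R$ is smooth. Moreover, $\kappa:=R(0,0)$ is nonzero if and only if $\partial_x\partial_w\log|c_{xw}|$ is nonzero at $(x^*,w^*)$.

*Proof.* Put $\mu=c_{xw}(x^*,w^*)$ and
$$K(x,w)=c(x,w)-c(x,w^*)-c(x^*,w)+c(x^*,w^*).$$
The maps $x\mapsto K_w(x,w^*)$ and $w\mapsto K_x(x^*,w)/\mu$ vanish at $x^*$ and $w^*$, where their derivatives are $\mu$ and $1$. Let $X$ and $W$ be their local inverses, and set $H(\xi,u)=K(X(\xi),W(u))$.

The function $H$ vanishes on both axes. The chain rule gives $H_u(\xi,0)=\xi$ and $H_\xi(0,u)=u$. So $H-\xi u$ and its first derivatives vanish on both axes. Taylor's formula, applied in $u$ and then in $\xi$, gives (1).

By (1), the value of $\partial_\xi\partial_u\log|H_{\xi u}|$ at the origin is $4\kappa$. Since $H_{\xi u}=c_{xw}X'(\xi)W'(u)$, this value is also $\mu^{-1}\partial_x\partial_w\log|c_{xw}|$ at $(x^*,w^*)$. ∎

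Terms that depend only on the query do not affect rankings. Terms that depend only on the object can be removed with one more coordinate.

**Lemma 3.3 (Bias coordinate).** In the setting of Lemma 3.2, fix $n$. There are maps $\xi\mapsto x(\xi)\in I^{n+1}$ and $u\mapsto w(u)\in J^{n+1}$, defined near $0\in\mathbb R^n$, such that
$$f_{w(u)}(x(\xi))=\sum_{a=1}^nH(\xi_a,u_a)+(\text{a function of }u).$$

*Proof.* Use $x_a=X(\xi_a)$ and $w_a=W(u_a)$ for $a\le n$. Since $c_{xw}(x^*,w^*)\neq0$, there is $w^\circ$ near $w^*$ with $c_x(x^*,w^\circ)\ne0$. Set $w_{n+1}=w^\circ$. For small $\xi$, the inverse function theorem provides $x_{n+1}$ with
$$c(x_{n+1},w^\circ)=c(x^*,w^\circ)-\sum_{a=1}^n\big[c(X(\xi_a),w^*)-c(x^*,w^*)\big].$$
Adding this to the $n$ identities from Lemma 3.2 proves the claim. ∎

### 3.3 Curved-score bounds

In (1), the quadratic term is much smaller than $\xi u$, so it matters only after the linear terms have been cancelled. Cancelling each coordinate separately would double the dimension. Instead, we take the leading parts of all $k$ coordinates from a space of about $\sqrt{2k}$ functions. That space is cheap to cancel, while its pairwise products still give $k$ different monomials.

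**Theorem 3.4.** Let $c$ be curved, and let $e$ be the least positive integer with $\binom e2\ge k$. For every $m$,
$$\mathrm{MED}(m,k;s_c)\le k+e+2\le k+\sqrt{2k}+4 .$$

*Proof.* Apply Lemma 3.2 at a point that witnesses curvature. Then $\kappa\ne0$, and we put $\rho=1/(2\kappa)$.

*Monomials.* Let $b_l(t)=t^{2^l}$, so that $b_l^2=b_{l+1}$. Choose $k$ distinct pairs $1\le l_a<r_a\le e$. The numbers $E_a=2^{l_a}+2^{r_a}$ are distinct and even, and we index the pairs so that $E_1<\dots<E_k$. Note that $b_{l_a}b_{r_a}=t^{E_a}$.

Take $t_1,\dots,t_{m+k}$, and the quantities $v_a$ and $F_S$ for each $k$-set $S\subseteq[m+k]$, from Lemma 3.1. Below, object $i$ is obtained by substituting $t=t_i$. Let $\delta>0$ be small. There are finitely many pairs $(i,S)$, so all error terms are uniform in $(i,S)$ as $\delta\to0$.

*Selecting coordinates.* For $a=1,\dots,k$, set
$$\xi_a=\delta\,(b_{l_a}+\rho\, b_{r_a})-2\delta^3t^{E_a-1},\qquad u_a=\delta v_a .$$
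The choice of $\rho$ gives
$$\kappa(b_{l_a}+\rho b_{r_a})^2=t^{E_a}+\kappa\, b_{l_a+1}+\kappa\rho^2b_{r_a+1}.$$
By (1),
$$
\begin{aligned}
H(\xi_a,u_a)={}&\delta^2v_a(b_{l_a}+\rho b_{r_a})+\delta^4\big(v_a^2t^{E_a}-2v_at^{E_a-1}\big)\\
&+\delta^4\kappa v_a^2\big(b_{l_a+1}+\rho^2b_{r_a+1}\big)+O(\delta^5).
\end{aligned}
$$
Summing over $a$ yields
$$\sum_{a=1}^kH(\xi_a,u_a)=\delta^4F_S(t)+\sum_{l=1}^{e+1}(\delta^2\alpha_l+\delta^4\beta_l)\,b_l+O(\delta^5).\tag{2}$$
Here $\alpha_l$ and $\beta_l$ depend on $S$ but not on $t$ or $\delta$, and $\alpha_{e+1}=0$.

*Cancelling coordinates.* Put $\alpha_0=0$. For $l=1,\dots,e+1$, set
$$\xi_{k+l}=\delta\, b_l,\qquad u_{k+l}=-\delta\alpha_l-\delta^3(\beta_l+\kappa\alpha_{l-1}^2).$$
Using (1) and $b_l^2=b_{l+1}$, we get
$$H(\xi_{k+l},u_{k+l})=-(\delta^2\alpha_l+\delta^4\beta_l)\,b_l+\delta^4\kappa\big(\alpha_l^2b_{l+1}-\alpha_{l-1}^2b_l\big)+O(\delta^5).\tag{3}$$
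When (3) is summed over $l$, its middle term telescopes to zero, because $\alpha_0=\alpha_{e+1}=0$. Together with (2), this gives
$$\sum_{a=1}^{k+e+1}H(\xi_a,u_a)=\delta^4F_S(t)+O(\delta^5).$$

*Retrieval.* The vector $\xi$ depends only on the object, and $u$ depends only on $S$. Both tend to $0$ with $\delta$. For small $\delta$, Lemma 3.3 realizes this cost in dimension $k+e+2$, up to a term that depends only on the query. By the gap in Lemma 3.1, every $k$-set is retrieved. Lemma 2.2 then gives the first inequality.

Finally, minimality of $e$ gives $(e-1)(e-2)\le2k-2$. Hence $(e-\frac32)^2<2k$, which implies the second inequality. ∎

If $c_{xw}\equiv0$, the ranking does not depend on the query. All other analytic coordinatewise scores fall into two classes.

**Theorem 3.5 (Dichotomy).** Let $c$ be real-analytic on $I\times J$, with $c_{xw}\not\equiv0$. Exactly one of the following holds.

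1. $c$ is flat, and $2k-1\le\mathrm{MED}(m,k;s_c)\le2k+1$ whenever $m\ge2k+1$.
2. $c$ is curved, and $\mathrm{MED}(m,k;s_c)\le k+\sqrt{2k}+4$ for all $m$ and $k$.

*Proof.* If $c$ is curved, apply Theorem 3.4. Otherwise, choose $(x^*,w^*)$ with $c_{xw}(x^*,w^*)\ne0$. On a small rectangle around this point, $\partial_x\partial_w\log|c_{xw}|=0$, and therefore
$$c_{xw}(x,w)\,c_{xw}(x^*,w^*)=c_{xw}(x,w^*)\,c_{xw}(x^*,w).$$
By analyticity, this identity holds on all of $I\times J$. Integrating in $x$ and in $w$ shows that $c$ is flat. Proposition 2.4 gives the lower bound in case 1.

For the upper bound, we use the squared-polynomial query of Wang et al. For $|S|\le k$, write $\prod_{j\in S}(t-j)^2=\sum_{a=0}^{2k}q_at^a$. Give object $i$ the coordinates $\xi_a=\delta i^a$, and set $u_a=\delta q_a$, for $1\le a\le2k$. Then
$$\sum_aH(\xi_a,u_a)=\delta^2\Big(\prod_{j\in S}(i-j)^2-q_0\Big)+O(\delta^4).$$
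For small $\delta$, Lemma 3.3 gives a witness in dimension $2k+1$.

The two cases exclude each other because their bounds conflict for large $k$. ∎

### 3.4 Discussion on curved scores

The dimension $k+e+2$ is below the flat lower bound $2k-1$ for every $k\ge9$. For example, on large corpora, top-$100$ retrieval requires $199$ dimensions under $\ell_2$ and at most $117$ under $\ell_4$.

The magnitude of the curvature affects only the precision of the witness. The same dimension therefore works for every $p\ne2$ near $2$, and the large-corpus value of MED is discontinuous at the Euclidean distance.

## 4 $\ell_p$ Distances: Exponent Regimes

Section 3 uses $|x-w|^p$ only where it is smooth. For some exponents, the singularity at $x=w$ removes the $\sqrt k$ overhead. At $p=1$ and $p=\infty$ the cost is piecewise linear, and the dimension must grow with $m$.

### 4.1 Upper bounds with constant overhead

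Fix an integer $j\ge0$ and an exponent $2j<p<2j+1$. For $y>0$, define
$$P(y)=\sum_{l=0}^{2j}\binom pl(-y)^l,\qquad \psi(y)=\frac{|1-y|^p-P(y)}{y^p}.$$
This function has three useful properties.

- **(a)** As $y\to0$, we have $\psi(y)=-\binom p{2j+1}y^{2j+1-p}(1+O(y))$, by the binomial series. Since $\binom p{2j+1}>0$, the function tends to $0$ from below.
- **(b)** We have $\psi(1)=-\beta$, where $\beta=\binom{p-1}{2j}>0$. This follows from $\sum_{l=0}^n(-1)^l\binom pl=(-1)^n\binom{p-1}n$.
- **(c)** As $y\to\infty$, we have $\psi(y)\to1$, because $p>2j$.

Thus $\psi(t/\tau)$ is negligible for $t\ll\tau$, negative at $t=\tau$, and positive for $t\gg\tau$, like a summand in Lemma 3.1.

**Lemma 4.1 (Singular query construction).** Let $k>j$ and $N\ge k$. Choose positive weights $C_{j+1},\dots,C_k$ such that $\beta C_b\ge2+\sum_{j<a<b}C_a$ for every $b>j$. Put $t_i=\Lambda^i$ for $i\in[N]$. For a $k$-set $S\subseteq[N]$, let $\tau_1<\dots<\tau_k$ be the corresponding values $t_i$, and define
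$$G_S(t)=\tau_{j+1}^{\,p-2j}\prod_{a=1}^{j}(t-\tau_a)^2+\sum_{a=j+1}^kC_a\,t^p\,\psi(t/\tau_a).$$
If $\Lambda$ is large enough, then for every $S$ we have $G_S(t_i)<0$ when $i\in S$ and $G_S(t_i)>0$ when $i\notin S$.

*Proof.* There are finitely many pairs $(i,S)$, so we may fix one and let $\Lambda\to\infty$. Write $t=t_i$ and $z=\tau_{j+1}$.

*Case $t<z$ and $i\in S$.* The product vanishes, and every other term is negative by (a).

*Case $t<z$ and $i\notin S$.* For $\Lambda\ge2$ we have $|t-\tau_a|\ge t/2$ for all $a$. So the first term is at least $4^{-j}z^{p-2j}t^{2j}$. For $a>j$ we have $\tau_a\ge z\ge\Lambda t$. By (a) and $p<2j+1$, each remaining term has size
$$O\big(t^{2j+1}\tau_a^{\,p-2j-1}\big)=z^{p-2j}t^{2j}\cdot O(1/\Lambda).$$
Hence $G_S(t)>0$.

*Case $t\ge z$.* The first term lies in $[0,t^p]$. Divide the remaining sum by $t^p$ and apply (a)–(c). If $t=\tau_b$, the quotient tends to $\sum_{j<a<b}C_a-\beta C_b\le-2$, so $G_S(t)<0$. If $i\notin S$, then $t>z$ and the limit is at least $C_{j+1}$, so $G_S(t)>0$. ∎

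**Theorem 4.2.** If $2j<p<2j+1$ and $k>j$, then $\mathrm{MED}(m,k;\ell_p)\le k+j$ for every $m$. In particular, for every $k$ and all sufficiently large $m$,
$$\mathrm{MED}(m,k;\ell_p)=k\quad(0<p<1),\qquad k\le\mathrm{MED}(m,k;\ell_p)\le k+1\quad(2<p<3).$$

*Proof.* Apply Lemma 4.1 with $N=m+k$, and fix $\Lambda$. Since $t^p\psi(t/\tau)=|t-\tau|^p-\tau^pP(t/\tau)$, there are real numbers $\lambda_{S,l}$ with
$$G_S(t)=\sum_{a=j+1}^k\big|C_a^{1/p}t-C_a^{1/p}\tau_a\big|^p+\sum_{l=0}^{2j}\lambda_{S,l}\,t^l .$$
The first sum is already an $\ell_p$ cost on $k-j$ coordinates. Its object entries are $C_a^{1/p}t_i$, and its query entries are $C_a^{1/p}\tau_a$. The constant $\lambda_{S,0}$ does not affect rankings.

If $j\ge1$, then $p>2$, and we add one coordinate for each $l=1,\dots,2j$. The object entry is $\delta t_i^l$. The query entry is the solution $w$ of $-p\delta|w|^{p-2}w=\lambda_{S,l}$, so $|w|=O(\delta^{-1/(p-1)})$. Taylor's formula gives
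$$|\delta t_i^l-w|^p=|w|^p+\lambda_{S,l}\,t_i^l+O\big(\delta^2(|w|+\delta)^{p-2}\big).$$
The error is $O(\delta^{p/(p-1)})$, which tends to $0$ with $\delta$.

In dimension $(k-j)+2j=k+j$, the cost is therefore $G_S(t_i)+o(1)$ plus a term that depends only on the query. For small $\delta$ every $k$-set is retrieved, and Lemma 2.2 applies.

The lower bounds come from Theorem 2.5. The remaining case $k=1$ holds for every $p$ by taking distinct points on a line. ∎

For instance, under $\ell_{5/2}$ there are arbitrarily large $3$-shattered sets in $\mathbb R^4$. Euclidean distance needs $\mathbb R^5$, and the inner product needs $\mathbb R^6$.

### 4.2 Manhattan and Chebyshev bounds

For the upper bound we use a theorem of Spencer (1971). For fixed $k\ge2$, there are $O_k(\log\log N)$ linear orders of $[N]$ such that, for every $k$-set $S$ and every $i\notin S$, some order places $i$ after all of $S$. For $k=2$, one can take $(1+o(1))\log_2\log_2N$ orders.

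The case $p=\infty$ of the next theorem is essentially classical and is included for comparison. The main new step is the lower bound for $p=1$.

**Theorem 4.3.** Let $p\in\{1,\infty\}$ and fix $k\ge2$. As $m\to\infty$,
$$(1-o(1))\log_2\log_2m\le\mathrm{MED}(m,k;\ell_p)\le O_k(\log\log m).$$
Moreover, $\mathrm{MED}(m,2;\ell_p)=(1+o(1))\log_2\log_2m$.

*Proof.* *Lower bounds.* Take a $2$-shattered set of $m$ points in $\mathbb R^d$. Sort it by the first coordinate, and apply the Erdős–Szekeres theorem to each other coordinate in turn. After reflecting coordinates, we obtain a sequence $x_1,\dots,x_n$ that is nondecreasing in every coordinate, with $n\ge m^{1/2^{d-1}}$.

An $\ell_\infty$ ball that contains $x_1$ and $x_3$ also contains $x_2$. So $n\le2$ when $p=\infty$.

For $p=1$, put $\Delta_i=x_{i+1}-x_i$ and
$$\Sigma_i=\{\sigma\in\{\pm1\}^d:\langle\sigma,\Delta_i\rangle>0\}.$$
We claim that $\Sigma_1,\dots,\Sigma_{n-1}$ are distinct. Let $i<i'\le n-1$, and let $w$ retrieve $\{i,i'+1\}$. Neither $i+1$ nor $i'$ is in this set, so
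$$f_w(x_{i+1})-f_w(x_i)>0>f_w(x_{i'+1})-f_w(x_{i'}).$$
Set $\sigma_a=1$ if $w_a\le x_{i+1,a}$, and $\sigma_a=-1$ otherwise. The function $y\mapsto|y-w_a|$ has slope at most $\sigma_a$ to the left of $x_{i+1,a}$, and slope at least $\sigma_a$ to the right. Summing over the coordinates gives
$$\langle\sigma,\Delta_i\rangle\ge f_w(x_{i+1})-f_w(x_i)>0,\qquad \langle\sigma,\Delta_{i'}\rangle\le f_w(x_{i'+1})-f_w(x_{i'})<0 .$$
So $\sigma\in\Sigma_i\setminus\Sigma_{i'}$, which proves the claim.

Homogeneous open halfspaces in $\mathbb R^d$ have VC dimension $d$. The Sauer–Shelah lemma therefore gives $n-1\le(2^d+1)^d$, and so $n\le2^{d(d+1)}$. For both values of $p$ we conclude that
$$\log_2m\le d(d+1)\,2^{d-1}.$$
This implies the lower bound.

*Upper bounds.* Put $N=m+k$, and take Spencer's orders, say $r$ of them. Let $x_{i,a}\in[N]$ be the position of $i$ in order $a$. For a $k$-set $S$, let $M_a=\max_{i\in S}x_{i,a}$. Then $i\in S$ if and only if $x_{i,a}\le M_a$ for every $a\le r$.

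For $p=\infty$, use $w_a=M_a-N$. Then $\|x_i-w\|_\infty\le N$ exactly when $i\in S$.

For $p=1$, add the coordinate $x_{i,r+1}=\sum_{a\le r}x_{i,a}$, and use $w=(M_1,\dots,M_r,0)$. Then
$$\|x_i-w\|_1=\sum_{a\le r}M_a+2\sum_{a\le r}\max\{x_{i,a}-M_a,0\},$$
which is minimal exactly when $i\in S$. Lemma 2.2 completes the proof. ∎

### 4.3 Regime summary

For fixed $p$ and $k\ge2$, and all sufficiently large $m$, the bounds are as follows.

| Exponent | $\mathrm{MED}(m,k;\ell_p)$ |
|---|---|
| $0<p<1$ | exactly $k$ |
| $p=1$ | $\Theta_k(\log\log m)$ |
| $p=2$ | exactly $2k-1$ (classical) |
| $2<p<3$ | $k$ or $k+1$ |
| every other $1<p<\infty$ | between $k$ and $k+\sqrt{2k}+4$ |
| $p=\infty$ | $\Theta_k(\log\log m)$ (classical) |

The leading term is thus determined for every exponent at which MED stays bounded. Two lower-order questions remain open. We do not know whether an unbounded overhead is necessary for exponents such as $p=4$. We also do not decide between $k$ and $k+1$ for $2<p<3$.

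## 5 Related Theoretical Works

The closest work is Wang et al. (2026), from which we take the definition of MED, the squared-polynomial query, and the Radon argument. In sign-rank language, the corresponding upper and lower bounds appear in Alon, Frankl and Rödl (1985) and Alon, Moran and Yehudayoff (2016). Weller et al. (2026) and Bangachev et al. (2026) study inner-product retrieval with a margin. The latter show that dimension $\Theta(k\log(m/k))$ is necessary and sufficient for margin of order $k^{-1/2}$. All of these works concern scores that become linear after adding at most one coordinate or normalizing, so their exact dimension cannot fall below $2k-O(1)$.

For a distance, $k$-shattering implies that every $k$-set has a nonempty cell in the order-$k$ Voronoi diagram. This is a different requirement from having a Voronoi diagram of large complexity. For example, $\ell_\infty$ diagrams of $n$ points have worst-case complexity $\Theta(n^{\lceil d/2\rceil})$, as Euclidean diagrams do (Boissonnat et al., 1998), yet $\ell_\infty$ balls cannot $2$-shatter large sets. Aronov (2002) obtains large diagrams from sites that are not points. Aronov et al. (2015) obtain them from a convex distance function designed together with the sites. Our scores are fixed before the corpus is chosen.

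Several of our tools have earlier sources. Up to a nonzero factor, $\partial_x\partial_w\log|c_{xw}|$ is the one-dimensional cross-curvature of optimal transport (Ma, Trudinger and Wang, 2005; Kim and McCann, 2010). Rapidly growing coordinates are a standard device in discrete geometry, as in Bukh, Matoušek and Nivasch (2011). Theorem 2.5 is a finite counterpart of the model-theoretic fact that a $d$-tuple in an o-minimal structure has dp-rank at most $d$ (see Kaplan, Onshuus and Usvyatsov, 2013). The monotone-triple obstruction for boxes goes back to de Bruijn; see Alon, Füredi and Katchalski (1985).

## 6 Conclusion

Among analytic coordinatewise scores, the factor $2$ in the bound $2k$ occurs exactly for the flat ones. Every curved score retrieves all sets of size at most $k$, from a corpus of any size, in dimension $k+O(\sqrt k)$. The $\ell_p$ norms with $2<p<3$ need at most $k+1$ dimensions, and no tame score can use fewer than $k$ on large corpora. Manhattan distance shows that independence of the corpus size also depends on the score. Whether a fixed $\ell_p$ distance can save a constant fraction of the $2k$ dimensions while keeping an inverse-polynomial margin is left open.
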